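\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\pp}{\mathrm{pmmse}}
\newcommand{\mm}{\mathrm{mmse}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
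\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bXi}{\boldsymbol{\Xi}}

\begin{document}

\title{Information Inequalities from Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alghamdi and Calmon approximate differential entropy $h$ by functionals $h_n$ of the first $2n$ moments, obtained by integrating the error of the best degree-$n$ estimator in a Gaussian channel. Both $h_1$ and the limit $h$ obey every information inequality for continuous variables. We ask which inequalities hold in between. For $m$ variables and $n\ge m+2$, we prove that the closure of the entropy region of $h_n$ is a polyhedral cone, namely Sprumont's cone of cost games with a population monotonic allocation scheme. Already for $n\ge m-1$, a linear inequality holds for $h_n$ if and only if it is balanced and holds for the minimum mean-square error at every signal-to-noise ratio, and we describe these inequalities explicitly. A degree linear in $m$ is necessary for both statements. Subadditivity, Shearer's inequality, and the entropy power inequality hold for every $n$. In contrast, for every $n\ge2$, submodularity fails by an unbounded amount, it also fails for log-concave laws arbitrarily close to the Gaussian, and the linear change-of-variables formula holds only for similarities.
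\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The I-MMSE relation~\cite{GSV} writes differential entropy as an integral of the minimum mean-square error (MMSE) over the signal-to-noise ratio (SNR). Alghamdi and Calmon~\cite{AC} restricted the estimator to polynomials of degree at most $n$. For an $m$-dimensional random vector $\bX$, the resulting polynomial MMSE (PMMSE) gives
\begin{equation}\label{eq:hn}
h_n(\bX):=\frac12\int_0^\infty\left(\pp_n(\bX,t)-\frac{m}{2\pi e+t}\right)dt .
\end{equation}
This number depends only on the moments of order at most $2n$. It decreases to $h(\bX)$ when $\bX$ has a density and a moment-generating function, and it is used in~\cite{AC} to estimate entropy and mutual information.

We ask whether $h_n$ obeys the laws of entropy. For instance, must
\begin{equation}\label{eq:cmi}
I_n(X_2;X_3\mid X_1):=h_n(X_1,X_2)+h_n(X_1,X_3)-h_n(X_1)-h_n(X_1,X_2,X_3)
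\end{equation}
be non-negative? The answer is yes in the limit $n\to\infty$. It is also yes for $n=1$, since $h_1$ is the entropy of the Gaussian with the same covariance. We show that it is no for every other $n$, and we determine what takes the place of Shannon's inequalities.

\subsection{Overview of Main Results}

Let $V=\{1,\dots,m\}$. The \emph{profile} of $\bX$ is the function $S\mapsto h_n(\bX_S)$ on the nonempty subsets of $V$, and the \emph{entropy region} $\Gamma_{n,m}\subset\BR^{2^m-1}$ is the set of all profiles. Let $\calC_m$ be the polyhedral cone of functions that can be written as
\begin{equation}\label{eq:pmas}
f(S)=\sum_{i\in S}g_i(S),\qquad\text{where } g_i(S)\ge g_i(T)\text{ whenever } i\in S\subset T .
\end{equation}
In cooperative game theory, $f(S)$ is the cost incurred by a coalition, and \eqref{eq:pmas} divides it so that nobody's share rises when others join. Our main result (Theorem~\ref{thm:region}) is
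\begin{equation}\label{eq:main}
\overline{\Gamma_{n,m}}=\calC_m\qquad\text{for every } n\ge m+2 .
\end{equation}
Thus the closed region is eventually independent of $n$. For $m\ge3$ it is strictly larger than the closed region of $h$, although $h_n\to h$.

The linear inequalities stabilize slightly earlier. For $n\ge m-1$, Theorem~\ref{thm:ineq} shows that $\sum_Sc_Sh_n(\bX_S)\ge0$ holds for all $\bX$ exactly when $\sum_{S\ni i}c_S=0$ for each $i$ and
\begin{equation}
\sum_Sc_S\,\mm(\bX_S,t)\ge0\qquad\text{for all $\bX$ and } t>0 .
\end{equation}
So an entropy inequality survives the passage to moments precisely when it holds under the I-MMSE integral sign. The theorem also gives a combinatorial test for this, and shows that every other inequality fails by an unbounded amount. Some growth of the degree is needed: for large $m$ and $n\le m/7$, the functional $h_n$ satisfies further linear inequalities (Theorem~\ref{thm:degree}). We do not determine the exact threshold between $m/7$ and $m-1$, nor the region below it.

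The remaining results hold for each $n\ge2$. The quantity \eqref{eq:cmi} is negative for some arbitrarily small smooth perturbations of the standard Gaussian (Theorem~\ref{thm:local}). The entropy power inequality holds for $h_n$ (Proposition~\ref{prop:epi}). Finally, $h_n(A\bX)-h_n(\bX)$ is bounded in $\bX$ only if $A$ is a multiple of an orthogonal matrix (Theorem~\ref{thm:linear}). In particular, the moment approximation of mutual information between two continuous variables depends on their units.

\subsection{Related Literature}

The closest work is~\cite{AC}, which defines $h_n$ for vectors, proves its convergence, and establishes its scaling rule in one dimension. To our knowledge, inequalities among the values of $h_n$ on different marginals have not been studied.

For Shannon entropy, Zhang and Yeung~\cite{ZY98} found an inequality that does not follow from the basic ones, and Mat\'u\v{s}~\cite{Matus} showed that no finite list suffices for four or more variables. Chan~\cite{Chan} identified the inequalities of differential entropy with the balanced inequalities of discrete entropy. The case $n=1$ of our question is the Gaussian entropy region~\cite{SH}, whose cone of inequalities was recently shown not to be polyhedral for $m\ge4$~\cite{BB}. In contrast, \eqref{eq:main} gives a finite description for any number of variables.

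Population monotonic allocation schemes and the generators of $\calC_m$ are due to Sprumont~\cite{Sprumont}. Norde and Reijnierse~\cite{NR} gave a dual description. Madiman~\cite{Madiman} related cores of games to information inequalities such as the fractional subadditivity in~\cite{MT}. What is new here is that $h_n$ lies in Sprumont's cone and fills it.

Several of our tools are borrowed. Fisher information restricted to polynomials goes back to Kagan~\cite{Kagan}, and polynomial versions of Stam-type inequalities appear in~\cite{KYBM}. Deriving subadditivity along the heat flow is the method of Carlen~\cite{Carlen}; see also~\cite{CCE}. Our proof of the entropy power inequality adapts that of Verd\'u and Guo~\cite{VG}. Hermite expansions are standard for polynomial estimation in Gaussian noise~\cite{SW}, and Section~\ref{sec:snr} gives a polynomial counterpart of the MMSE dimension~\cite{WV}. We also use the secret sharing scheme of~\cite{ISN}, time sharing with a rare event as in~\cite{ZY97}, and a count of polynomial sign patterns in the spirit of~\cite{RBG}.

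\subsection{Paper Organization}

Section~\ref{sec:snr} describes the PMMSE at high SNR. Section~\ref{sec:ineq} classifies the linear inequalities, Section~\ref{sec:region} proves \eqref{eq:main}, and Section~\ref{sec:degree} bounds the required degree from below. Near-Gaussian laws are treated in Section~\ref{sec:local}, sums and linear maps in Section~\ref{sec:linear}, and estimates from data in Section~\ref{sec:data}.

\subsection{Notation}

The letters $S,T$ denote nonempty subsets of $V$, and $\bX_S=(X_i)_{i\in S}$ keeps its original indices. The vector $\bN$ is standard Gaussian and independent of everything else. We write $\SP_n$ for the real polynomials of total degree at most $n$, in as many variables as the context requires. Set
\begin{equation}
\calE_i(\bX,t):=\min_{p\in\SP_n}\BE\Big[\big(X_i-p(\bX+t^{-1/2}\bN)\big)^2\Big],\qquad \pp_n(\bX,t):=\sum_i\calE_i(\bX,t).
\end{equation}
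Observing $\sqrt t\bX+\bN$ instead, as in~\cite{AC}, gives the same values. Allowing all measurable $p$ gives $\mm(\bX,t)$. For nondegenerate Gaussian $\bX$ the two agree, so $h_n(\bX)=h(\bX)$.

If $O$ is orthogonal and $a\ne0$, then $\pp_n(aO\bX,t)=a^2\pp_n(\bX,a^2t)$. Substituting in \eqref{eq:hn} gives
\begin{equation}\label{eq:scale}
h_n(aO\bX)=h_n(\bX)+m\log|a| .
\end{equation}
We put $s_0:=1/(2\pi e)$. The standard Gaussian density is $\varphi$, and $H_\alpha$ are its orthonormal Hermite polynomials.

\subsection{Assumptions}

Throughout, $n\ge1$ and $m\ge2$, although the general facts about $h_n$ also apply to one-dimensional marginals. We call $\bX$ \emph{admissible} if $\BE\|\bX\|^{2n}<\infty$ and no nonzero member of $\SP_n$ vanishes almost surely at $\bX$. The second condition says that the moment matrix is invertible. It holds whenever $\bX$ has a density, and it passes to subvectors. By Lemma~\ref{lem:dim} below, $h_n$ is finite on admissible vectors. We define $\Gamma_{n,m}$ using all admissible vectors. Our counterexamples have smooth densities and moment-generating functions, so the results are unchanged under the assumptions of~\cite{AC}.

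\section{The PMMSE at High SNR}\label{sec:snr}

In this section $\bX$ has finite moments of order $2n$ but need not be admissible. Its PMMSE at high SNR is governed by the polynomial relations that it satisfies.

\begin{definition}
The \emph{PMMSE dimension} of the $i$-th coordinate and the \emph{PMMSE codimension} of $\bX$ are
\begin{equation}\label{eq:di}
d_i(\bX):=\min\Big\{\BE\|\nabla q(\bX)\|^2 \;;\; q\in\SP_n,\ q(\bX)=X_i\text{ a.s.}\Big\},\qquad \Delta(\bX):=\sum_i\big(1-d_i(\bX)\big).
\end{equation}
\end{definition}

The choice $q=x_i$ shows that $0\le d_i\le1$.

\begin{lemma}\label{lem:dim}
As $t\to\infty$, we have $t\,\calE_i(\bX,t)=d_i(\bX)+O(1/t)$. If $\bX$ is admissible, then for all $t>0$
\begin{equation}\label{eq:sandwich}
\frac1{t+K}\le\calE_i(\bX,t)\le\frac1t,\qquad\text{where } K:=\max_{0\ne r\in\SP_n}\frac{\BE\|\nabla r(\bX)\|^2}{\BE[r(\bX)^2]}.
\end{equation}
\end{lemma}
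\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

The polynomial Fisher information of an admissible $\bY$ is
\begin{equation}\label{eq:J}
J_n(\bY):=\sum_i\ \max_{0\ne p\in\SP_n}\frac{\BE[\partial_ip(\bY)]^2}{\BE[p(\bY)^2]} .
\end{equation}

\begin{lemma}\label{lem:smooth}
For every $s>0$,
\begin{equation}\label{eq:pJ}
\pp_n(\bX,1/s)=ms-s^2J_n(\bX+\sqrt s\bN).
\end{equation}
If $\bX$ is admissible, then
\begin{equation}\label{eq:hJ}
h_n(\bX)=\frac12\int_0^\infty\left(\frac m{s+s_0}-J_n(\bX+\sqrt s\bN)\right)ds .
\end{equation}
Whether or not $\bX$ is admissible, as $\varepsilon\to0^+$
\begin{equation}\label{eq:slope}
h_n(\bX+\varepsilon\bN)=\Delta(\bX)\log\varepsilon+O(1).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\section{The Linear Inequalities of \texorpdfstring{$h_n$}{hn}}\label{sec:ineq}

A nonempty family $\calU$ of subsets of $V$ is an \emph{up-set} if it is closed under taking supersets. It is \emph{rooted at $i$} if all its members contain $i$, and \emph{rooted} if this holds for some $i$. Coefficients $(c_S)$ are \emph{balanced} if $\sum_{S\ni i}c_S=0$ for every $i\in V$.

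\begin{theorem}\label{thm:ineq}
Fix real coefficients $(c_S)$. Suppose that $n\ge m-1$, or that fewer than $n$ of the coefficients are negative. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\sum_Sc_Sh_n(\bX_S)\ge0$ for every admissible $\bX$.
\item $\sum_Sc_Sh_n(\bX_S)$ is bounded below over admissible $\bX$.
\item The coefficients are balanced, and $\sum_Sc_S\,\mm(\bX_S,t)\ge0$ for every square-integrable $\bX$ and every $t>0$.
\item The coefficients are balanced, and $\sum_{S\in\calU}c_S\le0$ for every rooted up-set $\calU$.
\end{enumerate}
The implication from (iv) to (i) holds for all $n\ge1$.
\end{theorem}

\begin{example}\label{ex:valid}
If $a_S\ge0$ and $\sum_{S\ni i}a_S=1$ for each $i$, then for every $n$ we have Shearer's inequality
\[
h_n(\bX)\le\sum_Sa_Sh_n(\bX_S).
\]
Indeed, a rooted up-set contains $V$ and has total $a$-weight at most $1$. This includes subadditivity and Han's inequality. Another inequality satisfying (iv), familiar for games from~\cite{NR}, is
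\[
h_n(X_1,X_2,X_3)+h_n(X_2,X_3,X_4)\le h_n(X_1,X_2)+h_n(X_2,X_3)+h_n(X_3,X_4).
\]
\end{example}

\begin{example}\label{ex:cmi}
The coefficients in \eqref{eq:cmi} sum to $1$ over the rooted up-set $\{\{1,2\},\{1,3\},\{1,2,3\}\}$. Hence $\inf_{\bX}I_n(X_2;X_3\mid X_1)=-\infty$ for every $n\ge2$.
\end{example}

\subsection{Dividing \texorpdfstring{$h_n$}{hn} Among the Coordinates}

For admissible $\bX$ and $i\in S$, define the share
\begin{equation}\label{eq:share}
g_i^{\bX}(S):=\frac12\int_0^\infty\left(\calE_i(\bX_S,t)-\frac1{2\pi e+t}\right)dt .
\end{equation}
The integral converges absolutely, by \eqref{eq:sandwich} and the bound $\calE_i\le\mathrm{Var}(X_i)$.

\begin{prop}\label{prop:outer}
We have $\Gamma_{n,m}\subset\calC_m$. For each $t>0$, the functions $S\mapsto\pp_n(\bX_S,t)$ and $S\mapsto\mm(\bX_S,t)$ also belong to $\calC_m$.
\end{prop}
\begin{proof}
Observing more outputs cannot increase the error in estimating $X_i$, with or without the restriction to polynomials. This proves the second statement. It also shows that the shares \eqref{eq:share}, which sum to $h_n(\bX_S)$, are non-increasing in $S$.
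\end{proof}

\begin{lemma}[Sprumont~\cite{Sprumont}]\label{lem:gen}
The cone $\calC_m$ is generated by the functions $S\mapsto\pm1\{i\in S\}$ and the functions $-1_\calU$ for rooted up-sets $\calU$. Hence (iv) holds if and only if $\sum_Sc_Sf(S)\ge0$ for all $f\in\calC_m$.
\end{lemma}
\begin{proof}
Each listed function has the form \eqref{eq:pmas} with only one nonzero $g_i$. Conversely, given \eqref{eq:pmas}, write
\[
g_i(S)=g_i(\{i\})-\int_{-\infty}^{g_i(\{i\})}1\{g_i(S)\le u\}\,du .
\]
Each family $\{S\ni i\;;\;g_i(S)\le u\}$ is empty or an up-set rooted at $i$.
\end{proof}

\subsection{Inputs Supported on Lines}

For the converse we need an input whose codimension singles out a prescribed up-set. We put almost all the mass at the origin, so that \eqref{eq:di} essentially measures $\|\nabla q(0)\|^2$. The remaining mass restricts which polynomials $q$ are allowed.

\begin{prop}\label{prop:lines}
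Fix $i\in V$ and a family $\calB$ of subsets of $V$ that contain $i$. For $\eta\in(0,1)$ there is a vector $\bX=\bX^\eta$, with a moment-generating function, such that as $\eta\to0$:
\begin{enumerate}[label=(\alph*)]
\item $\Delta(\bX_S)=O(\eta)$ if $i\notin S$ or $S\in\calB$;
\item $\Delta(\bX_S)=1+O(\eta)$ if there is a set $A$ with $i\in A\subset S$ and $|A|\le n$ that is contained in no member of $\calB$.
\end{enumerate}
\end{prop}
\begin{proof}
Consider the $x_j$-axes for $j\ne i$, together with the lines
\[
L_B:=\{x\in\BR^m \;;\; x_j=0\text{ for } j\in B\setminus\{i\},\ \ x_j=1\text{ for } j\notin B\},\qquad B\in\calB .
\]
With probability $1-\eta$, let $\bX=0$. Otherwise, pick one of these lines uniformly and let its free coordinate be standard Gaussian. If $q(\bX_S)=X_j$ almost surely, then $q=x_j$ identically on the projection of each line to $\BR^S$. So, whenever one of the projections is the $x_j$-axis, we have $\partial_jq(0)=1$ and
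\begin{equation}\label{eq:axis}
1-\eta\le d_j(\bX_S)\le1 .
\end{equation}
This applies to every $j\in S\setminus\{i\}$. It also applies to $j=i$ when $S\in\calB$, because $L_S$ projects to the $x_i$-axis. This proves (a).

For (b), take
\[
q(x):=x_i-x_i\prod_{j\in A\setminus\{i\}}(1-x_j)\in\SP_n .
\]
The second term vanishes on the chosen axes, where $x_i=0$. It vanishes on $L_B$ because $x_j=1$ there for some $j\in A\setminus B$. Thus $q(\bX_S)=X_i$ almost surely. Since $\nabla q(0)=0$, we get $d_i(\bX_S)=O(\eta)$. Together with \eqref{eq:axis} for $j\ne i$, this gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

By Proposition~\ref{prop:outer} and Lemma~\ref{lem:gen}, (iv) implies (i) and (iii) for every $n$. Clearly (i) implies (ii).

\emph{(ii) implies (iv).} Take independent Gaussian coordinates, and send the variance of $X_i$ to $0$ and to $\infty$. This gives $\sum_{S\ni i}c_S=0$.

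Now let $\calU$ be rooted at $i$. If $\calU=\{V\}$, use Gaussians with covariance $(1+\varepsilon)I-\frac1m\mathbf{1}\mathbf{1}^T$. As $\varepsilon\to0$, the determinant tends to zero while each proper principal minor has a positive limit. Hence $c_V\le0$.

If $\calU\ne\{V\}$, apply Proposition~\ref{prop:lines} with $\calB:=\{B\ni i\;;\;B\notin\calU,\ c_B<0\}$. No member of $\calU$ is contained in a member of $\calB$. It follows that (b) applies to each $S\in\calU$. When $n\ge m-1$, take for $A$ any member of $\calU\setminus\{V\}$ contained in $S$. When $|\calB|<n$, let $A$ consist of $i$ and one element of $S\setminus B$ for each $B\in\calB$.

Each $S\notin\calU$ either falls under (a) or has $c_S\ge0$. Since $\Delta\ge0$, we obtain
\begin{equation}\label{eq:test}
\sum_Sc_S\Delta(\bX_S)\ge\sum_{S\in\calU}c_S-O(\eta).
\end{equation}
Apply (ii) to $\bX+\varepsilon\bN$ and let $\varepsilon\to0$. By \eqref{eq:slope}, the left side of \eqref{eq:test} is at most zero. Letting $\eta\to0$ gives (iv).

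\emph{(iii) implies (iv).} Let $\calU$ be rooted at $i$. If $\{i\}\in\calU$, then $\sum_{S\in\calU}c_S=0$ by balance. Otherwise, draw independent uniform signs $\xi_B$, one for each $B\ni i$ with $B\notin\calU$, and set $X_i:=\prod_B\xi_B$. For $j\ne i$, let $Z_j$ be an integer that injectively encodes the signs $\xi_B$ with $j\notin B$, and set $X_j:=RZ_j$.

If $S\in\calU$, then $\bZ_{S\setminus\{i\}}$ determines all the signs, and hence $X_i$. If $i\in S\notin\calU$, then $\bZ_{S\setminus\{i\}}$ does not involve $\xi_S$, so it is independent of $X_i$. At $t=1$, rounding to the nearest possible value recovers each $Z_j$ with error probability $O(e^{-R^2/8})$, and an error costs $O(R^2)$. Therefore
\[
\lim_{R\to\infty}\mm(\bX_S,1)=\mm(X_i,1)\cdot1\{i\in S\notin\calU\}.
\]
As $\mm(X_i,1)>0$, we get $\sum_{i\in S\notin\calU}c_S\ge0$. By balance, this is the inequality in (iv).\qed

\begin{remark}
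Every submodular $f$ with $f(\emptyset)=0$ lies in $\calC_m$: take $g_i(S)=f(S\cap\{1,\dots,i\})-f(S\cap\{1,\dots,i-1\})$. So for $n\ge m-1$, every linear inequality of $h_n$ is a consequence of Shannon's inequalities. In particular, the Zhang--Yeung inequality fails for every $n\ge3$.
\end{remark}

\section{The Entropy Region of \texorpdfstring{$h_n$}{hn}}\label{sec:region}

Theorem~\ref{thm:ineq} identifies the closed convex cone generated by $\Gamma_{n,m}$. We now show that every point of that cone is a limit of profiles. In fact, all the shares can be prescribed at once.

\begin{theorem}\label{thm:region}
Let $n\ge m+2$, and let $g_i(S)$ be real numbers with $g_i(S)\ge g_i(T)$ whenever $i\in S\subset T$. For every $\delta>0$, there is a mixture $\bX$ of $2^m+1$ nondegenerate Gaussians such that
\[
|g_i^{\bX}(S)-g_i(S)|<\delta\qquad\text{for all } i\in S\subset V .
\]
Consequently, $\overline{\Gamma_{n,m}}=\calC_m$.
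\end{theorem}

We place $2^m$ of the components at the vertices of a large cube. The last one is wide and very rare, and it forces every good polynomial estimator to be almost affine near each vertex.

Fix $0<\eta<2^{-m}$. Let $\bZ\in\{0,1\}^m$ equal the zero vector with probability $\eta$, each non-constant vector with probability $\eta^2$, and the all-ones vector otherwise. Given $\bZ=z$, let $\bW$ have independent centered Gaussian coordinates with variances $v_i(z)>0$, to be chosen later. With $\bG$ standard Gaussian and an independent choice between the two cases, define for $R>1$
\begin{equation}
\bX^R:=\begin{cases}R\bZ+\bW&\text{with probability }1-R^{-3},\\ R\bG&\text{with probability }R^{-3}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:cube}
Let $n\ge m+2$ and $i\in S$, and put $\bar v:=\BE[v_i(\bZ)\mid\bZ_S]$. There is an absolute constant $C$ such that, for every choice of the variances,
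\[
\limsup_{R\to\infty}\left|g_i^{\bX^R}(S)-\frac12\,\BE\log\frac{\bar v}{s_0}\right|\le C\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Write $\calE^R(t):=\calE_i(\bX^R_S,t)$ and $\calE^*(t):=\BE[\bar v/(1+t\bar v)]$. Inserting $\calE^*$ in \eqref{eq:share} gives $\frac12\BE\log(\bar v/s_0)$, so it suffices to bound $\int_0^\infty|\calE^R-\calE^*|\,dt$. Let $v_-$ and $v_+$ be the smallest and largest values of $v_i$, and assume $R^2\ge v_+$.

\emph{Step 1: fixed SNR.} We show that $\calE^R(t)\to\calE^*(t)$ for each $t>0$. Put $\bXi:=\bW_S+t^{-1/2}\bN_S$, and write a polynomial estimator as $y\mapsto Ru(y/R)$ with $u\in\SP_n$. Its error is
\begin{equation}\label{eq:err}
(1-R^{-3})\,\BE\Big[\big(RZ_i+W_i-Ru(\bZ_S+\bXi/R)\big)^2\Big]+\frac1R\,\BE\Big[\big(G_i-u(\bG_S+\bN_S/(R\sqrt t))\big)^2\Big].
\end{equation}
Fix any norm on $\SP_n$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\big\|Ru(\bZ_S+\bXi/R)-Ru(\bZ_S)-\nabla u(\bZ_S)\cdot\bXi\big\|_{L^2}=O(\|u\|/R),
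\end{equation}
uniformly in $u$. Given $\bZ_S$, the coordinates of $\bW_S$ are centered and uncorrelated. Hence, among estimators of $W_i$ that are affine in $\bXi$ with coefficients depending on $\bZ_S$, the best is $\beta(\bZ_S)\Xi_i$ with $\beta:=t\bar v/(1+t\bar v)$. Its error is $\calE^*(t)$.

For the lower bound, let $u_R$ minimize \eqref{eq:err}. The minimum is at most $1/t$. The moment matrix of $\bG_S+\bN_S/(R\sqrt t)$ has a positive-definite limit, so the second term of \eqref{eq:err} forces $\|u_R\|=O(\sqrt R)$. The remainder \eqref{eq:taylor} then tends to zero, and the first term gives $\liminf_R\calE^R(t)\ge\calE^*(t)$.

For the upper bound, let $\beta_a$, for $a\in\{0,1\}$, be the multi-affine polynomial in $x_{S\setminus\{i\}}$ that agrees with $\beta$ on the face $z_i=a$ of $\{0,1\}^S$. The polynomial
\[
u:=3x_i^2-2x_i^3+x_i(1-x_i)^2\beta_0-x_i^2(1-x_i)\beta_1
\]
has degree at most $m+2$ and does not depend on $R$. At each vertex $z$ it satisfies $u(z)=z_i$ and $\partial_iu(z)=\beta(z)$, and its other partial derivatives vanish. By \eqref{eq:taylor}, its error \eqref{eq:err} tends to $\calE^*(t)$.

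\emph{Step 2: high SNR.} Revealing the mixture component and allowing arbitrary estimators can only reduce the error. Thus
\[
\frac{v_-}{1+tv_-}\le\calE^R(t)\le\frac1t ,
\]
and the same bounds hold for $\calE^*$. Their difference is $O(t^{-2})$. By dominated convergence, $\int_{t_0}^\infty|\calE^R-\calE^*|\,dt\to0$ for every $t_0>0$.

\emph{Step 3: low SNR.} In this step $C_0$ is absolute, and $K_0$ depends only on $v_+$. Since $P(Z_i=0)\le2\eta$, the constant estimator $R$ gives
\begin{equation}\label{eq:low1}
\calE^R(t)\le2\eta R^2+K_0 .
\end{equation}
For $t\ge t_1:=\eta^{-1/2}R^{-2}$, use instead $u=u_0(x_i)$ with $u_0(x):=3x^2-2x^3$. For $a\in\{0,1\}$ we have $|u_0(a+y)-a|\le3y^2+2|y|^3$. Given $\bZ$, the variable $\Xi_i/R$ is centered Gaussian with variance at most $(v_++1/t)/R^2\le2$. Hence $\BE[(u_0(Z_i+\Xi_i/R)-Z_i)^2]$ is at most an absolute constant times $(v_++1/t)^2/R^4$. The second term of \eqref{eq:err} is bounded because $R\sqrt t\ge1$. It follows that
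\begin{equation}\label{eq:low2}
\calE^R(t)\le K_0+\frac{C_0}{R^2t^2}\qquad\text{for } t\ge t_1 .
\end{equation}
Integrating \eqref{eq:low1} below $t_1$ and \eqref{eq:low2} above it gives $\int_0^{t_0}\calE^R\,dt\le K_0t_0+(2+C_0)\sqrt\eta$. Also $\int_0^{t_0}\calE^*\,dt\le v_+t_0$. Let $R\to\infty$ and then $t_0\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
For $z\in\{0,1\}^m$ put $B(z):=\{j\;;\;z_j=0\}$, and choose
\[
v_i(z):=\begin{cases}s_0\exp\big(2g_i(B(z))/\eta\big)&\text{if } z_i=0,\\ s_0&\text{if } z_i=1.\end{cases}
\]
Fix $i\in S$. We evaluate $L:=\frac12\log(\bar v/s_0)$ on three events. On $\{Z_i=1\}$ we have $L=0$. The event $\{Z_i=0,\ \bZ_S\ne0\}$ has probability $O(\eta^2)$, and $|L|=O(1/\eta)$ on it.

The remaining event $\{\bZ_S=0\}$ has probability $\eta+O(\eta^2)$. On it $B(\bZ)\supset S$, so monotonicity gives $v_i(\bZ)\le s_0e^{2g_i(S)/\eta}$. Equality holds when $B(\bZ)=S$, which has conditional probability at least $\eta^2$. On this event, therefore,
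\[
\frac{g_i(S)}\eta+\log\eta\le L\le\frac{g_i(S)}\eta .
\]
Altogether, $\BE[L]=g_i(S)+O(\eta\log(1/\eta))$. By Lemma~\ref{lem:cube}, the vector $\bX^R$ has the required shares if we take first $\eta$ small and then $R$ large.

Summing the shares gives $\calC_m\subset\overline{\Gamma_{n,m}}$. The reverse inclusion follows from Proposition~\ref{prop:outer}, since a finitely generated cone is closed.
\end{proof}

\section{The Degree Must Grow Linearly with the Dimension}\label{sec:degree}

\begin{theorem}\label{thm:degree}
For all sufficiently large $m$ and all $n\le m/7$, some linear inequality holds on $\Gamma_{n,m}$ and fails on $\calC_m$.
\end{theorem}

The reason is that there are too few moments to produce all rooted up-sets. We use Warren's theorem~\cite{Warren}: if $k\ge M$, then $k$ real polynomials of degree at most $d$ in $M$ variables attain at most $(4edk/M)^M$ sign vectors in $\{\pm1\}^k$.

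\begin{proof}
For a set function $f$, put $w(S):=\sum_{j\in S}f(\{j\})-f(S)$. If $f\in\calC_m$, then $w(S)=\sum_{j\in S}(g_j(\{j\})-g_j(S))$, so $0\le w(S)\le w(V)$. For a rooted up-set $\calU$ containing no singleton, define the linear functional
\[
\Lambda_\calU(f):=\sum_{S\notin\calU}w(S)+\sum_{S\in\calU}\big(w(V)-w(S)\big)-\frac12w(V).
\]
The function $f=-1_\calU\in\calC_m$ has $w=1_\calU$, so $\Lambda_\calU(f)=-\frac12$. It suffices to find $\calU$ with $\Lambda_\calU\ge0$ on $\Gamma_{n,m}$.

Suppose that $\Lambda_\calU$ is negative on the profile of some $\bX$. Since $\Lambda_\calU$ annihilates $S\mapsto|S|$, formula \eqref{eq:hn} shows that it is negative on $f(S)=\pp_n(\bX_S,t)$ for some $t$. This $f$ lies in $\calC_m$. So every term in the two sums is non-negative, and each is less than $w(V)/2$. Consequently,
\begin{equation}\label{eq:signs}
2w(S)-w(V)>0\ \text{ for } S\in\calU,\qquad 2w(S)-w(V)<0\ \text{ for } S\notin\calU .
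\end{equation}

By \eqref{eq:pJ}, with $\bY=\bX+t^{-1/2}\bN$ we have $t^2w(S)=J_n(\bY_S)-\sum_{j\in S}J_n(Y_j)$. Regard the $M:=\binom{m+2n}m$ moments of $\bY$ of order at most $2n$ as variables. Each summand of \eqref{eq:J} equals $b^TQ^{-1}b$, where $Q$ is a positive-definite moment matrix of size at most $M$ and $b$ is linear in the moments. By Cramer's rule, $J_n(\bY_S)$ is a polynomial of degree at most $M+1$ divided by $\det Q$.

Clearing at most $m+2$ positive denominators in each inequality turns \eqref{eq:signs} into a sign vector of $2^m-1$ polynomials of degree at most $(m+3)M$. These polynomials do not depend on $\calU$. By the binomial theorem,
\[
M\le(9/2)^{2n}(9/7)^m\le\big((9/2)^{2/7}\cdot9/7\big)^m\le1.98^m .
\]
For large $m$, Warren's theorem thus shows that at most $(4e(m+3)2^m)^M\le2^{2m\cdot1.98^m}$ of the functionals $\Lambda_\calU$ are negative somewhere on $\Gamma_{n,m}$.

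On the other hand, take any nonempty family of $\lfloor m/2\rfloor$-element subsets of $\{2,\dots,m\}$, adjoin $1$ to each, and form the up-set that they generate. Different families give different up-sets, so there are at least $2^{2^{m-1}/m}-1$ choices of $\calU$. This exceeds the previous count for large $m$.
\end{proof}

\section{Submodularity Fails Near the Gaussian}\label{sec:local}

The inputs used so far are nearly singular or have distant outliers. Neither feature is needed to make \eqref{eq:cmi} negative.

\begin{theorem}\label{thm:local}
For every $n\ge2$ and $\delta>0$, there is a random vector in $\BR^3$ with density $e^{-\psi}\varphi$, where $\psi$ is smooth and compactly supported and $\|\psi\|_{C^2}<\delta$, such that $I_n(X_2;X_3\mid X_1)<0$. In particular, the density can be taken strongly log-concave.
\end{theorem}
\begin{proof}
By linear independence, there are smooth compactly supported functions $\chi_\alpha$ with $\int\chi_\alpha H_\beta\,\varphi=1\{\alpha=\beta\}$ for $|\alpha|,|\beta|\le2n$. For small $\varepsilon,\gamma>0$, let $\bX$ have density
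\[
\big(1+\varepsilon\chi_{(1,n,0)}+\varepsilon\chi_{(1,0,n)}+\gamma\chi_{(0,n,n)}\big)\varphi ,
\]
which is of the required form. We fix $\gamma$ and let $\varepsilon\to0$.

For $s>0$, put $r:=(1+s)^{-1/2}$ and $\bY:=r(\bX+\sqrt s\bN)$. Mehler's formula gives $\BE[H_\alpha(\bY)]=r^{|\alpha|}\BE[H_\alpha(\bX)]$. So for $p\in\SP_{2n}$ we have $\BE[p(\bY)]=\int p\,\omega\,\varphi$, where
\[
\omega:=1+\varepsilon_r\big(H_{(1,n,0)}+H_{(1,0,n)}\big)+\gamma_rH_{(0,n,n)},\qquad\varepsilon_r:=\varepsilon r^{n+1},\quad\gamma_r:=\gamma r^{2n}.
\]
For $p\in\SP_n$, integration by parts yields
\[
\BE[\partial_ip(\bY)]=\BE[Y_i\,p(\bY)]-\ell_i(p),\qquad\ell_i(p):=\int p\,(\partial_i\omega)\,\varphi .
\]
Since $n\ge2$, we have $\BE[Y_i^2]=1$ and $\ell_i(x_i)=0$. Hence
\begin{equation}\label{eq:Jell}
J_n(\bY_S)=|S|+\sum_{i\in S}\|\ell_i\|_S^2 ,
\end{equation}
where $\|\cdot\|_S$ is dual to the norm $\|p(\bY_S)\|_{L^2}$ on polynomials in $x_S$ of degree at most $n$.

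We compute in the basis $\{H_\alpha\}_{|\alpha|\le n}$. The $\gamma_r$ term does not contribute to $\ell_i$, because its derivatives have Hermite degree $2n-1>n$. The only nonzero coordinates of the $\ell_i$ are therefore
\[
\ell_1(H_{(0,n,0)})=\ell_1(H_{(0,0,n)})=\varepsilon_r,\qquad\ell_2(H_{(1,n-1,0)})=\ell_3(H_{(1,0,n-1)})=\sqrt n\,\varepsilon_r .
\]
The Gram matrix has entries $1\{\alpha=\beta\}+\gamma_r\int H_\alpha H_\beta H_{(0,n,n)}\varphi+O(\varepsilon)$, and it is uniformly close to the identity. As $|\alpha|+|\beta|\le2n$, the integral vanishes unless $\alpha+\beta=(0,n,n)$. So, up to $O(\varepsilon)$, the indices $(0,n,0)$ and $(0,0,n)$ form the block $\left(\begin{smallmatrix}1&\gamma_r\\\gamma_r&1\end{smallmatrix}\right)$, while $(1,n-1,0)$ and $(1,0,n-1)$ each form the block $(1)$. By \eqref{eq:Jell}, uniformly in $r$,
\begin{align*}
J_n(Y_1)&=1,\\
J_n(Y_1,Y_j)&=2+\varepsilon_r^2\big(1+n+O(\varepsilon)\big)\qquad(j=2,3),\\
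J_n(\bY)&=3+\varepsilon_r^2\Big(\frac2{1+\gamma_r}+2n+O(\varepsilon)\Big).
\end{align*}
Finally, $J_n(\bX_S+\sqrt s\bN_S)=r^2J_n(\bY_S)$ and $\frac12r^2\,ds=-dr/r$. Formula \eqref{eq:hJ} gives
\begin{equation}
I_n(X_2;X_3\mid X_1)=-2\gamma\varepsilon^2\int_0^1\frac{r^{4n+1}}{1+\gamma r^{2n}}\,dr+O(\varepsilon^3),
\end{equation}
which is negative for small $\varepsilon$.
\end{proof}

\section{Sums and Linear Transformations}\label{sec:linear}

Two classical inequalities beyond coordinate marginals can be proved one SNR at a time, and those proofs carry over to $h_n$.

\begin{prop}\label{prop:epi}
Let $\bX$ and $\bX'$ be independent admissible vectors in $\BR^m$. Then
\begin{equation}\label{eq:epi}
e^{2h_n(\bX+\bX')/m}\ge e^{2h_n(\bX)/m}+e^{2h_n(\bX')/m}.
\end{equation}
Moreover, if matrices $B_k$ with orthonormal rows and weights $a_k>0$ satisfy $\sum_ka_kB_k^TB_k=I$, then $h_n(\bX)\le\sum_ka_kh_n(B_k\bX)$.
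\end{prop}
\begin{proof}
See Appendix~\ref{app:epi}.
\end{proof}

The identity $h(A\bX)=h(\bX)+\log|\det A|$, which $h_1$ shares, does not carry over. The cases in \eqref{eq:scale} are the only ones.

\begin{theorem}\label{thm:linear}
Let $n\ge2$, and let $A$ be an invertible $m\times m$ matrix that is not a multiple of an orthogonal matrix. Then $h_n(A\bX)-h_n(\bX)$ is unbounded above and below over admissible $\bX$.
\end{theorem}
\begin{proof}
By \eqref{eq:scale} and the singular value decomposition, we may take $A=\mathrm{diag}(a_1,\dots,a_m)$ with positive entries and $a_1\ne a_2$. Let $\bG$ be standard Gaussian and $F:=H_n/\sqrt n$, so that $\BE[F'(G_2)]=0$ and $\BE[F'(G_2)^2]=1$. Set $\bX:=(F(G_2),G_2,\dots,G_m)$.

A polynomial that vanishes almost surely at $A\bX$ vanishes on the graph $x_1=a_1F(x_2/a_2)$. It is thus divisible by $r:=x_1/a_1-F(x_2/a_2)$, which has degree exactly $n$. So the polynomials allowed in \eqref{eq:di} are $x_i-\lambda r$ with $\lambda\in\BR$. Minimizing over $\lambda$ for each $i$ gives
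\[
\Delta(A\bX)=\frac{\|\BE\nabla r(A\bX)\|^2}{\BE\|\nabla r(A\bX)\|^2}=\frac{a_2^2}{a_1^2+a_2^2}.
\]
The same computation with $A=I$ gives $\Delta(\bX)=\frac12$.

Choose $0<a<\min_ja_j$ and $b>\max_ja_j$. By \eqref{eq:epi}, adding independent nondegenerate Gaussian noise increases $h_n$. Hence
\[
h_n(A\bX+\varepsilon a\bN)\le h_n(A\bX+\varepsilon A\bN)\le h_n(A\bX+\varepsilon b\bN).
\]
With $\bX^\varepsilon:=\bX+\varepsilon\bN$, formula \eqref{eq:slope} now yields
\[
h_n(A\bX^\varepsilon)-h_n(\bX^\varepsilon)=\frac{a_2^2-a_1^2}{2(a_1^2+a_2^2)}\log\varepsilon+O(1).
\]
The coefficient is nonzero, and exchanging the first two coordinates of $\bX$ reverses its sign.
\end{proof}

\section{Application: Information Measures Estimated from Data}\label{sec:data}

The estimator of~\cite{AC} evaluates $h_n$ at the empirical distribution. Let $\bU^k$ be uniform over the first $k$ of a sequence of i.i.d.\ samples of an admissible $\bX$.

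\begin{corollary}
An inequality satisfying condition (iv) of Theorem~\ref{thm:ineq} holds for the estimates $h_n(\bU^k_S)$ on every data set whose moment matrix is invertible. An inequality that fails for the profile of $\bX$ almost surely fails for the estimates for all large $k$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:ineq} applied to $\bU^k$. For the second, the sample moments converge almost surely. Hence $\bU^k$ is eventually admissible, and its variances and its constant $K$ in \eqref{eq:sandwich} stay bounded. For each $t$, the PMMSE is continuous in the moments by \eqref{eq:pJ}. Dominated convergence then gives $h_n(\bU^k_S)\to h_n(\bX_S)$ for every $S$.
\end{proof}

For example, the approximation $I_n(X_1;X_2):=h_n(X_1)+h_n(X_2)-h_n(X_1,X_2)$ from~\cite{AC} and its empirical version are never negative. The conditional version \eqref{eq:cmi} can stay negative however many samples are drawn.

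Theorem~\ref{thm:linear} also shows that $I_n(X_1;aX_2)-I_n(X_1;X_2)$ is unbounded for each $n\ge2$ and $a\notin\{0,\pm1\}$. The affine invariance proved in~\cite{AC} for one discrete and one continuous variable therefore does not extend to two continuous variables. Standardizing each variable before computing $I_n$ restores it.

\appendix

\section{Proofs of Section~\ref{sec:snr}}

\subsection{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

Given $p\in\SP_n$, let $q(x):=\BE[p(x+t^{-1/2}\bN)]$. The map $p\mapsto q$ preserves the terms of highest degree, so it is a bijection of $\SP_n$. Gaussian integration by parts gives
\[
\BE\big[p(x+t^{-1/2}\bN)H_\alpha(\bN)\big]=t^{-|\alpha|/2}\,\partial^\alpha q(x)/\sqrt{\alpha!}\,.
\]
By Parseval's identity in $\bN$,
\begin{equation}\label{eq:hermite}
\calE_i(\bX,t)=\min_{q\in\SP_n}\Big\{\BE\big[(X_i-q(\bX))^2\big]+\sum_{\alpha\ne0}\frac{t^{-|\alpha|}}{\alpha!}\,\BE\big[(\partial^\alpha q(\bX))^2\big]\Big\}.
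\end{equation}
Inserting a minimizer of \eqref{eq:di} gives $t\calE_i\le d_i+O(1/t)$, and inserting $q=x_i$ gives $t\calE_i\le1$.

For the lower bound, let $\calI\subset\SP_n$ consist of the polynomials that vanish almost surely at $\bX$, and let $\calI'$ be a linear complement. As $\|r(\bX)\|_{L^2}$ is a norm on $\calI'$, there is a $K$ such that $\BE\|\nabla r(\bX)\|^2\le K\,\BE[r(\bX)^2]$ on $\calI'$. Write a minimizer of \eqref{eq:hermite} as $q=x_i+r_0+r$ with $r_0\in\calI$ and $r\in\calI'$. Then $q-r$ is allowed in \eqref{eq:di}. By the triangle and Cauchy--Schwarz inequalities,
\[
d_i\le\big(\|\nabla q(\bX)\|_{L^2}+\sqrt K\,\|r(\bX)\|_{L^2}\big)^2\le\Big(1+\frac Kt\Big)\Big(\BE\|\nabla q(\bX)\|^2+t\,\BE[r(\bX)^2]\Big)\le\Big(1+\frac Kt\Big)t\calE_i .
\]
This proves the asymptotic formula. If $\bX$ is admissible, then $\calI=\{0\}$ and $d_i=1$, which gives \eqref{eq:sandwich}.\qed

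\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\bY=\bX+\sqrt s\bN$. Since $X_i=Y_i-\sqrt sN_i$, the error $\calE_i(\bX,1/s)$ is $s$ times the squared distance from $N_i$ to $\{p(\bY)\;;\;p\in\SP_n\}$. That squared distance is $1-\max_p\BE[N_ip(\bY)]^2/\BE[p(\bY)^2]$. As $\BE[N_ip(\bY)]=\sqrt s\,\BE[\partial_ip(\bY)]$, we get \eqref{eq:pJ}. The substitution $t=1/s$ in \eqref{eq:hn} gives \eqref{eq:hJ}.

Applying \eqref{eq:hJ} to $\bX+\varepsilon\bN$ and shifting the variable,
\[
h_n(\bX+\varepsilon\bN)=\frac12\int_{\varepsilon^2}^\infty\left(\frac m{s-\varepsilon^2+s_0}-J_n(\bX+\sqrt s\bN)\right)ds .
\]
The PMMSE is bounded, so \eqref{eq:pJ} gives $J_n(\bX+\sqrt s\bN)=m/s+O(s^{-2})$ for $s\ge1$. This range contributes $O(1)$. For $s\le1$, Lemma~\ref{lem:dim} and \eqref{eq:pJ} give $J_n(\bX+\sqrt s\bN)=\Delta(\bX)/s+O(1)$. This range contributes $\Delta(\bX)\log\varepsilon+O(1)$.\qed

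\section{Proof of Proposition~\ref{prop:epi}}\label{app:epi}

Fix $t>0$, and let $\bY$ and $\bY'$ be the outputs of independent channels with inputs $\bX$ and $\bX'$. Let $\widehat\bX$ and $\widehat\bX'$ be the respective PMMSE estimates. For $\lambda\in(0,1)$, put $\bZ:=\sqrt\lambda\bX+\sqrt{1-\lambda}\bX'$. Conditioning on $\bX'$ shows that $\bZ$ is admissible.

By independence, $\bX-\widehat\bX$ and $\bX'-\widehat\bX'$ are orthogonal to every monomial in $(\bY,\bY')$ of degree at most $n$. They are also centered and independent. So the PMMSE of $\bZ$ given both outputs equals $\lambda\,\pp_n(\bX,t)+(1-\lambda)\pp_n(\bX',t)$. Restricting to polynomials in $\sqrt\lambda\bY+\sqrt{1-\lambda}\bY'$ cannot decrease the error. Integrating over $t$ gives
\[
h_n(\bZ)\ge\lambda h_n(\bX)+(1-\lambda)h_n(\bX').
\]
Apply this to $\bX/\sqrt\lambda$ and $\bX'/\sqrt{1-\lambda}$, with $\lambda/(1-\lambda)=e^{2(h_n(\bX)-h_n(\bX'))/m}$. By \eqref{eq:scale}, the result is \eqref{eq:epi}.

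For the second claim, $B_k\widehat\bX$ is the PMMSE estimate of $B_k\bX$ from $\bY$. It is at least as good as the estimate from $B_k\bY$, and $B_k\bN$ is standard Gaussian. Thus
\[
\pp_n(\bX,t)=\sum_ka_k\,\BE\|B_k(\bX-\widehat\bX)\|^2\le\sum_ka_k\,\pp_n(B_k\bX,t).
\]
Since $\sum_ka_k\operatorname{rank}B_k=m$, integrating over $t$ finishes the proof.\qed

\end{document}
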